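\documentclass[12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}

\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title[Contraction of Symmetric Divergence Measures]
{DIMENSION-FREE CONTRACTION OF SYMMETRIC DIVERGENCE MEASURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a reference distribution $Q$ and a channel are used $n$ times
independently, the contraction coefficient of the relative
information $K$ does not depend on $n$. This fails for the
\textit{J-divergence}. We prove that, on Polish alphabets, the
supremum over $n$ of its coefficient is exactly
\[
\sup_P \frac{K(\wh P\|\wh Q)+\Theta(P)}{K(P\|Q)+\Theta(P)} .
\]
Here $P$ is a one-letter distribution, a hat denotes the output, and
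$\Theta(P)$ is the least relative information needed to alter the
channel so that it sends $P$ to $\wh Q$. The value is at least
$2\rho^2-\rho^4$, where $\rho$ is the maximal correlation, with
equality for the Gaussian and the binary symmetric pair. Taneja's two
\textit{divergence measures of type $s$}, for $s>1$, contract
uniformly in $n$ if $\sup_P\Theta(P)/K(P\|Q)$ is less than $1$, and do
not if it is greater than $1$. For the Gaussian pair they contract if
and only if $\rho^2\leqslant 1/2$. Finally, among smooth symmetric
$f$-divergences with $f''>0$ and a doubling condition, we characterize
those which contract uniformly in $n$ for every strictly positive
finite pair.
\end{abstract}

\maketitle

\section{Introduction}

Let $P$ and $Q$ be probability distributions with $F=dP/dQ>0$, and let
$f$ be convex with $f(1)=0$. Csisz\'ar's \textit{f-divergence} is
$C_f(P\|Q)=\int f(F)\,dQ$, which on a finite alphabet equals
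$\sum_i q_if(p_i/q_i)$. We shall use the following measures.

\medskip
\textbf{$\bullet$ Relative Information and Triangular Discrimination}
\[
K(P\|Q)=\int \ln F\,dP,\qquad
\Delta(P\|Q)=\int\frac{(F-1)^2}{F+1}\,dQ .
\]
As usual, $K(P\|Q)$ is defined for all $P\ll Q$ and is $+\infty$
otherwise.

\medskip
\textbf{$\bullet$ J-Divergence of Type $s$} (Taneja \cite{tan})
\[
\mathcal V_s=C_{\phi_s},\qquad
\phi_s(x)=\frac{x^s+x^{1-s}-(1+x)}{s(s-1)} .
\]

\textbf{$\bullet$ AG and JS-Divergence of Type $s$} (Taneja \cite{tan})
\[
\mathcal W_s=C_{\psi_s},\qquad
\psi_s(x)=\frac{1}{s(s-1)}\left[\frac{x^{1-s}+1}{2}
\left(\frac{x+1}{2}\right)^s-\frac{x+1}{2}\right].
\]

The values at $s=0,1$ are limits, and $\mathcal V_s=\mathcal V_{1-s}$.
These families have the following particular cases:
\begin{itemize}
\item[(i)] $\mathcal V_1=J=K(P\|Q)+K(Q\|P)$, the
\textit{J-divergence} of Jeffreys;
\item[(ii)] $\mathcal V_{1/2}=8h$, where $h$ is \textit{Hellinger's
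discrimination};
\item[(iii)] $\mathcal W_{-1}=\frac14\Delta$; $\mathcal W_0=I$, the
\textit{Jensen-Shannon divergence}; $\mathcal W_1=T$, the
\textit{arithmetic-geometric divergence};
\item[(iv)] $\mathcal V_2=8\mathcal W_2=\frac12\Psi$, where $\Psi$ is
the \textit{symmetric chi-square divergence}.
\end{itemize}
Taneja \cite{tan} compared these measures on a fixed pair $(P,Q)$ and
obtained the chain
\[
\tfrac14\Delta\leqslant I\leqslant h\leqslant\tfrac18J\leqslant T
\leqslant\tfrac1{16}\Psi .
\]

We compare them by the way in which they decrease under noise. The
\textit{contraction coefficient} of a divergence is the largest
fraction of it that can survive a channel. If both $P$ and $Q$ may
vary, the six measures in the chain have the same coefficient, because
their generating functions are operator convex (Choi, Ruskai and Seneta
\cite{crs}). In this setting binary inputs suffice \cite{orp}; see
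\cite{veg,jr} for R\'enyi and Jeffreys-R\'enyi analogues.

In high dimension one usually fixes $Q$, and the important property is
\textit{tensorization}: the coefficient for $n$ independent uses equals
that for one use. This holds for $\chi^2$ (Witsenhausen \cite{wit}),
for $K$ (Ahlswede and G\'acs \cite{ahg}), and for smooth $f$ with
$1/f''$ concave \cite{rag,beg}. No symmetric divergence satisfies the
last condition. Indeed, symmetry gives $1/f''(x)=x^3/f''(1/x)$, and
concavity would then force $1/f''(x)\geqslant cx^2$ for large $x$,
which is absurd. The one-letter coefficient of $J$ at a fixed $Q$ was
used by Formentin and K\"ulske \cite{fok} for reconstruction on trees.
The general bounds of Makur and Zheng \cite{maz} involve the least
input probability, which is exponentially small for products. To our
knowledge, the behaviour in $n$ has not been determined for $J$ or for
the divergences of type $s$.

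We obtain three results. In them $\wh P$ is the output of $P$, and
input and output are assumed not to be independent.
\begin{itemize}
\item[(a)] The supremum over $n$ of the coefficient of $J$ has an exact
one-letter formula (Theorem \ref{thJ}). It follows from a description
of all dimension-free linear bounds on the two output relative
informations by the two input ones (Theorem \ref{thfour}). For the
Ornstein-Uhlenbeck semigroup with invariant Gaussian law $Q$ it gives
\begin{equation}\label{ou}
J(P_t\|Q)\leqslant\left(2e^{-2t}-e^{-4t}\right)J(P\|Q),
\end{equation}
which is best possible for every $t>0$ and in every dimension.
\item[(b)] The bounded measures of type $s$, among them $\Delta$, $I$
and $h$, never contract uniformly in $n$. For $s>1$ there is a
threshold, the same for every $s$ and for both families (Theorem
\ref{ths}). For example, the coefficient of $\Psi$ under the
Ornstein-Uhlenbeck semigroup equals $1$ for $t<\frac12\ln2$, and is at
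most an absolute constant less than $1$ for $t\geqslant\frac12\ln 2$.
\item[(c)] A \textit{regular} symmetric $f$-divergence (Section 3)
contracts uniformly in $n$ for all strictly positive finite pairs if
and only if $f(e^{-\ell})$ grows like a power of $\ell$, in the sense
of Theorem \ref{thclass}. In the two families only $J$ and $T$ do so.
\end{itemize}

Several ingredients are known. The cost $\Theta$ below is an entropic
transport cost, and its connection with reverse hypercontractivity
appears in Kamath \cite{kam}, Beigi and Nair \cite{ben}, and Conforti
and Ripani \cite{cor}. Our tensorization step is a dual form of
Marton's coupling argument \cite{mar}. Testing a dimension-free
inequality on large deviation events is an idea found in
\cite{ahg,goz}. The new step is to mix such an event with an
exponentially small multiple of $Q^n$. This fixes the size of the
reverse relative information and prevents it from decreasing.

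\section{Contraction Coefficients and the Steering Cost}

\subsection*{2.1. Contraction Coefficients}

A \textit{pair} $(Q,N)$ consists of a distribution $Q$ on a Polish
space $\mathcal X$ and a Borel channel $x\mapsto N_x$ into a Polish
space $\mathcal Y$. Let $\mu$ be the joint law of input and output. We
assume throughout that $\mu$ is not a product measure. For a function
$b$ on $\mathcal Y$ put $Nb(x)=\int b\,dN_x$.

Let $(X,Y)$ have law $\mu^n$, and let $\E$ denote its expectation. For
a distribution $P$ on $\mathcal X^n$, let $\wh P$ be its image under
$n$ independent uses of $N$. For a function $g$, put
$\wh g(Y)=\E[g(X)\,|\,Y]$. If $P$ has density $F$ with respect to
$Q^n$, then $\wh P$ has density $\wh F$ with respect to $\wh Q^n$.
Define
\[
\eta_f^{(n)}=\sup\frac{C_f(\wh P\|\wh Q^n)}{C_f(P\|Q^n)},\qquad
\bar\eta_f=\sup_{n\geqslant1}\eta_f^{(n)}\leqslant 1,
\]
where $P$ has positive density and $0<C_f(P\|Q^n)<\infty$. We also
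write $\bar\eta_J$, $\bar\eta_{\mathcal V_s}$, etc. Replacing $P$ by
$P\otimes Q$ shows that $\eta_f^{(n)}$ is nondecreasing in $n$.

Let $\rho$ be the maximal correlation of $\mu$. It is also that of
$\mu^n$ \cite{wit}. Therefore square integrable $u,v$ satisfy
\begin{equation}\label{var}
\E\,(u(X)-v(Y))^2\geqslant(1-\rho^2)\max\{\Var u(X),\Var v(Y)\}.
\end{equation}
For differentiable $f$ and $C_f(P\|Q^n)<\infty$, conditioning on $Y$
gives
\begin{equation}\label{breg}
C_f(P\|Q^n)-C_f(\wh P\|\wh Q^n)
=\E\left[f(F)-f(\wh F)-f'(\wh F)(F-\wh F)\right].
\end{equation}

Two examples will recur, both with $0<\rho<1$. In the
\textit{Gaussian pair}, input and output are standard normal with
correlation $\rho$. In the \textit{binary pair}, they are uniform on
$\{-1,1\}$ with correlation $\rho$.

\subsection*{2.2. Steering Cost}

For a distribution $P$ on $\mathcal X$, define
\begin{equation}\label{theta}
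\Theta(P)=\inf\left\{\int K(M_x\|N_x)\,dP(x):
M\text{ is a channel sending }P\text{ to }\wh Q\right\}.
\end{equation}
On finite alphabets this is a finite convex program. By the chain rule
and data processing,
\begin{equation}\label{rev}
K(\wh Q\|\wh P)\leqslant\Theta(P).
\end{equation}
Also $\Theta(P)=0$ if $\wh P=\wh Q$. With suprema over
$0<K(P\|Q)<\infty$, put
\[
\kappa=\sup_P\frac{K(\wh P\|\wh Q)}{K(P\|Q)},\qquad
\theta=\sup_P\frac{\Theta(P)}{K(P\|Q)} .
\]

\begin{property}\label{dual}
We have $\Theta(P)=\sup_b\Theta(P;b)$, where $b$ runs over the bounded
Borel functions on $\mathcal Y$ and
\[
\Theta(P;b)=\int b\,d\wh Q-\int\ln(Ne^b)\,dP .
\]
\end{property}

\begin{proof}
Gibbs' inequality says that
$K(M_x\|N_x)\geqslant Mb(x)-\ln Ne^b(x)$, with equality when $M_x$ is
proportional to $e^bN_x$. Hence $\Theta(P)\geqslant\Theta(P;b)$.

Let $\Theta_P(R)$ be (\ref{theta}) with $\wh Q$ replaced by $R$. It is
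the infimum of the relative information of $\pi$ with respect to
$P(dx)N_x(dy)$, over all $\pi$ with marginals $P$ and $R$. Relative
information is convex and has weakly compact level sets, so the same is
true of $\Theta_P$. By Gibbs' inequality, the Legendre transform of
$\Theta_P$ at a bounded continuous $b$ is $\int\ln(Ne^b)\,dP$. The
Fenchel-Moreau theorem at $R=\wh Q$ completes the proof.
\end{proof}

\begin{property}\label{tens}
Let $\alpha,\beta,\gamma\geqslant0$. If two pairs satisfy
\begin{equation}\label{single}
\alpha K(\wh P\|\wh Q)+\beta\,\Theta(P)\leqslant\gamma K(P\|Q)
\quad\text{whenever }K(P\|Q)<\infty,
\end{equation}
with $0\cdot\infty=0$, then so does their product.
\end{property}

\begin{proof}
Call the pairs $(Q_1,N^{(1)})$ and $(Q_2,N^{(2)})$, and write
$P=P_1(dx_1)P_{x_1}(dx_2)$. The chain rule gives
\[
K(P\|Q_1\otimes Q_2)=K(P_1\|Q_1)+\int K(P_{x_1}\|Q_2)\,dP_1 .
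\]
Given the first output, the law of the second is a mixture of the laws
$\wh{P_{x_1}}$. So the chain rule and convexity give
\[
K(\wh P\|\wh Q_1\otimes\wh Q_2)\leqslant K(\wh P_1\|\wh Q_1)
+\int K(\wh{P_{x_1}}\|\wh Q_2)\,dP_1 .
\]
For a bounded function $b(y_1,y_2)$ put
\[
\bar b(y_1)=\int b(y_1,y_2)\,d\wh Q_2(y_2),\qquad
b_{x_1}(y_2)=\ln\int e^{b(y_1,y_2)}\,dN^{(1)}_{x_1}(y_1).
\]
The map $g\mapsto\ln N^{(1)}e^g(x_1)$ is convex, whence
$\int b_{x_1}\,d\wh Q_2\geqslant\ln N^{(1)}e^{\bar b}(x_1)$. On
integrating against $P_1$, this becomes
\[
\Theta(P;b)\leqslant\Theta(P_1;\bar b)
+\int\Theta(P_{x_1};b_{x_1})\,dP_1 .
\]
Apply (\ref{single}) to $P_1$ and to $P_{x_1}$, combine the three
relations, and take the supremum over $b$.
\end{proof}

\begin{property}\label{local}
For $0<r<\rho$ there are distributions $P_\varepsilon$ on $\mathcal X$
such that, as $\varepsilon\downarrow0$,
\[
\liminf\frac{K(\wh P_\varepsilon\|\wh Q)}{K(P_\varepsilon\|Q)}
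\geqslant r^2,\qquad
\liminf\frac{\Theta(P_\varepsilon)}{K(P_\varepsilon\|Q)}
\geqslant\frac{r^2}{1-r^2}.
\]
In particular, $\kappa\geqslant\rho^2$ and
$\theta\geqslant\rho^2/(1-\rho^2)$.
\end{property}

\begin{proof}
Choose bounded $u,v$ of mean $0$ and variance $1$ with
$\E\,u(X)v(Y)\geqslant r$. Let $P_\varepsilon=(1+\varepsilon u)Q$, so
that $K(P_\varepsilon\|Q)=\varepsilon^2/2+O(\varepsilon^3)$. Gibbs'
inequality with the function $r\varepsilon v$ gives
$K(\wh P_\varepsilon\|\wh Q)\geqslant
r^2\varepsilon^2/2+O(\varepsilon^3)$. Since
$\int(Nv)^2dQ\geqslant r^2$, Taylor expansion gives, for $c>0$,
\[
\Theta(P_\varepsilon;-c\varepsilon v)\geqslant
cr\varepsilon^2-\tfrac12c^2(1-r^2)\varepsilon^2+O(\varepsilon^3).
\]
Take $c=r/(1-r^2)$.
\end{proof}

\section{Csisz\'ar's $f$-Divergence under Product Channels}

We call $f$ \textit{regular} if it is twice continuously differentiable
on $(0,\infty)$ and, for some constant $C$,
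\[
f''>0,\quad f(1)=0,\quad f(x)=xf(1/x),\quad
f(x/2)\leqslant Cf(x)\ \text{ for }0<x\leqslant\tfrac12 .
\]
The third condition makes $C_f$ symmetric and gives $f'(1)=0$. The
\textit{growth function}
\[
G(\ell)=f(e^{-\ell})=e^{-\ell}f(e^\ell),\qquad\ell\geqslant0,
\]
is increasing, and
\begin{equation}\label{split}
C_f(P\|Q)=\int_{F>1}G(\ln F)\,dP+\int_{F<1}G(-\ln F)\,dQ .
\end{equation}
All $\phi_s$ and $\psi_s$ are regular. Their growth functions are as
follows:
\begin{itemize}
\item[(i)] $G$ is bounded for $\phi_s$, $0<s<1$, and for $\psi_s$,
$s<1$;
\item[(ii)] $G(\ell)\sim\ell$ for $\phi_1$, and $G(\ell)\sim\ell/4$ for
$\psi_1$;
\item[(iii)] $G(\ell)$ is asymptotic to a positive multiple of
$e^{(s-1)\ell}$ for $\phi_s$ and $\psi_s$, $s>1$.
\end{itemize}

\begin{theorem}\label{thlow}
Let $f$ be regular. Let $P$ be a distribution on $\mathcal X$ with
$K(P\|Q)<\infty$ and $\wh P\ne\wh Q$, and let
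\begin{equation}\label{range}
a>K(P\|Q),\qquad0<\hat a<K(\wh P\|\wh Q),\qquad0<\tau<\Theta(P).
\end{equation}
Then
\begin{equation}\label{low}
\bar\eta_f\geqslant\limsup_{n\to\infty}
\frac{G(n\hat a)+G(n\tau)}{G(na)+G(n\tau)} .
\end{equation}
For the Gaussian pair, (\ref{low}) holds with $\eta_f^{(1)}$ on the
left whenever $a>1$, $0<\hat a<\rho^2$ and
$0<\tau<\rho^2/(1-\rho^2)$.
\end{theorem}

The following lemma supplies the extremal distributions.

\begin{lemma}\label{spike}
Under (\ref{range}) there are distributions $P_n=F_nQ^n$ such that
$e^{-n\tau}\leqslant F_n\leqslant e^{na}$ for large $n$, and
\begin{equation}\label{typ}
\wh P_n\{\wh F_n\geqslant e^{n\hat a}\}\to1,\qquad
\wh Q^n\{\wh F_n\leqslant(1+\xi)e^{-n\tau}\}\to1
\quad\text{for every }\xi>0 .
\end{equation}
\end{lemma}

\begin{proof}
By Property \ref{dual}, choose a bounded $b$ and $\varepsilon>0$ with
\[
\Theta(P;b)>\tau+3\varepsilon,\qquad K(P\|Q)+\varepsilon<a,\qquad
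\hat a+\varepsilon<K(\wh P\|\wh Q).
\]
Put $w=\ln Ne^b$. Let $U_n\subset\mathcal X^n$ be defined by
\[
\frac1n\sum_i\ln\frac{dP}{dQ}(x_i)\leqslant K(P\|Q)+\varepsilon,\qquad
\frac1n\sum_iw(x_i)\leqslant\int w\,dP+\varepsilon,
\]
and $V_n\subset\mathcal Y^n$ by
$\frac1n\sum_ib(y_i)\geqslant\int b\,d\wh Q-\varepsilon$. By the law
of large numbers, $P^n(U_n)\to1$ and $\wh Q^n(V_n)\to1$. Let $S_n$ be
the density of $P^n(\,\cdot\,|\,U_n)$ with respect to $Q^n$, and set
\[
F_n=e^{-n\tau}+(1-e^{-n\tau})S_n .
\]
The stated bounds on $F_n$ hold for large $n$.

For $x\in U_n$, the exponential Markov inequality gives
\[
N^n_x(V_n)\leqslant e^{-n(\Theta(P;b)-2\varepsilon)}
\leqslant e^{-n(\tau+\varepsilon)} .
\]
Thus $\int_{V_n}\wh S_n\,d\wh Q^n\leqslant e^{-n(\tau+\varepsilon)}$,
and
\[
\wh Q^n\{\wh S_n>\xi e^{-n\tau}\}\leqslant
\wh Q^n(V_n^c)+e^{-n\varepsilon}/\xi\to0 .
\]
This is the second part of (\ref{typ}).

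For the first part, let $Z_n$ be the set on which
$d\wh P^n/d\wh Q^n\geqslant e^{n(\hat a+\varepsilon)}$. Then
$\wh P^n(Z_n)\to1$ and
$\wh Q^n(Z_n)\leqslant e^{-n(\hat a+\varepsilon)}$. The total variation
distance between $P_n$ and $P^n$ tends to $0$, so $\wh P_n(Z_n)\to1$.
Hence
\[
\wh P_n\{\wh F_n<e^{n\hat a}\}\leqslant
\wh P_n(Z_n^c)+e^{-n\varepsilon}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlow}]
For $x\leqslant\frac12$, convexity and the doubling condition give
$xf'(x)\geqslant-2Cf(x)$, and so
$f((1+\xi)x)\geqslant(1-2C\xi)f(x)$. Therefore (\ref{split}) and Lemma
\ref{spike} yield
\begin{align*}
C_f(P_n\|Q^n)&\leqslant G(na)+G(n\tau),\\
C_f(\wh P_n\|\wh Q^n)&\geqslant(1-o(1))\,[G(n\hat a)+G(n\tau)] ,
\end{align*}
which proves (\ref{low}).

For the Gaussian pair we work on the real line. Let $\Lambda$ be the
standard normal tail function, $\sigma^2=1-\rho^2$ and $z=\sqrt{2n}$.
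Define $F_n$ as before, but with $S_n=1_{[z,\infty)}/\Lambda(z)$. Then
$S_n\leqslant e^{n(1+o(1))}$ and
\[
\wh S_n(y)=\Lambda\left((z-\rho y)/\sigma\right)/\Lambda(z).
\]
Under $\wh Q$ the output $y$ is bounded in probability, so
$\frac1n\ln\wh S_n\to-\rho^2/\sigma^2$ in probability. Under $\wh P_n$
the variable $y-\rho z$ is bounded in probability, so
$\frac1n\ln\wh S_n\to\rho^2$. The conclusions of Lemma \ref{spike}
thus hold in dimension one, and (\ref{low}) follows in the same way.
\end{proof}

The comparison of second derivatives used in \cite{tan} also applies to
the amounts lost in a channel.

\begin{lemma}\label{transfer}
If $f_1,f_2$ are regular and $0<m\leqslant f_1''/f_2''\leqslant M$,
then
\[
1-\bar\eta_{f_1}\geqslant\frac mM\,(1-\bar\eta_{f_2}).
\]
\end{lemma}

\begin{proof}
The functions $f_1-mf_2$ and $Mf_2-f_1$ are convex. Hence
$mC_{f_2}\leqslant C_{f_1}\leqslant MC_{f_2}$. By (\ref{breg}), the
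amount of $C_{f_1}$ lost is at least $m$ times the amount of $C_{f_2}$
lost.
\end{proof}

\section{Contraction of J-Divergence}

\subsection*{4.1. The One-Letter Formula}

\begin{theorem}\label{thfour}
For $\alpha,\beta,\gamma,\delta\geqslant0$ the following are
equivalent.
\begin{itemize}
\item[(i)] For every $n$ and every $P$ on $\mathcal X^n$ with
$J(P\|Q^n)<\infty$,
\[
\alpha K(\wh P\|\wh Q^n)+\beta K(\wh Q^n\|\wh P)\leqslant
\gamma K(P\|Q^n)+\delta K(Q^n\|P).
\]
\item[(ii)] For every $P$ on $\mathcal X$ with $K(P\|Q)<\infty$,
\[
\alpha K(\wh P\|\wh Q)+(\beta-\delta)_+\,\Theta(P)
\leqslant\gamma K(P\|Q).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii). By Property \ref{tens} it holds for the $n$-fold pair. By
(\ref{rev}) for that pair, and by data processing,
\[
\beta K(\wh Q^n\|\wh P)\leqslant
(\beta-\delta)_+\Theta(P)+\delta K(Q^n\|P).
\]
This gives (i).

Assume (i). If $\wh P=\wh Q$, then (ii) is trivial. Otherwise take
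$a,\hat a,\tau$ as in (\ref{range}) and $P_n$ from Lemma \ref{spike}.
Then $K(P_n\|Q^n)\leqslant na$ and $K(Q^n\|P_n)\leqslant n\tau$. In any
relative information, the negative part of the logarithm contributes at
least $-1$. So (\ref{typ}) gives
\[
K(\wh P_n\|\wh Q^n)\geqslant n\hat a-o(n),\qquad
K(\wh Q^n\|\wh P_n)\geqslant n\tau-o(n).
\]
Consequently $\alpha\hat a+(\beta-\delta)\tau\leqslant\gamma a$. Let
$a$ and $\hat a$ tend to their limits in (\ref{range}). Let
$\tau\to\Theta(P)$ if $\beta>\delta$, and $\tau\to0$ otherwise.
\end{proof}

Theorem \ref{thfour} has the following particular cases:
\begin{itemize}
\item[(i)] $\beta=\delta=0$ gives the tensorization of $\kappa$, due to
Ahlswede and G\'acs \cite{ahg}.
\item[(ii)] $\alpha=\gamma=0$ shows that $K(Q^n\|P)$ alone never
contracts uniformly in $n$.
\item[(iii)] $\alpha=\delta=0$ shows that $\theta$ is the least
constant for which
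\begin{equation}\label{cross}
K(\wh Q^n\|\wh P)\leqslant\theta\,K(P\|Q^n)
\end{equation}
holds for all $n$ and all $P$ with $J(P\|Q^n)<\infty$.
\end{itemize}

\begin{theorem}\label{thJ}
For every pair $(Q,N)$,
\begin{equation}\label{formula}
\bar\eta_J=\sup_P
\frac{K(\wh P\|\wh Q)+\Theta(P)}{K(P\|Q)+\Theta(P)} ,
\end{equation}
where $P$ runs over the distributions on $\mathcal X$ with
$0<K(P\|Q)<\infty$, and the quotient is read as $1$ if
$\Theta(P)=\infty$. Moreover,
\begin{equation}\label{bounds}
\max\left\{2\rho^2-\rho^4,\ \kappa,\ \frac{\theta}{1+\theta}\right\}
\leqslant\bar\eta_J\leqslant\frac{\kappa+\theta}{1+\theta},
\end{equation}
with the same convention if $\theta=\infty$. Thus $\bar\eta_J<1$ if and
only if $\kappa<1$ and $\theta<\infty$.
\end{theorem}

\begin{proof}
Let $0\leqslant\eta<1$, and take $\alpha=\beta=1$, $\gamma=\delta=\eta$
in Theorem \ref{thfour}. Statement (i) says that
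$\bar\eta_J\leqslant\eta$. Statement (ii) says that every quotient in
(\ref{formula}) is at most $\eta$. Both sides of (\ref{formula}) are at
most $1$, so they are equal.

The quotient is $(k+t)/(1+t)$, where $k=K(\wh P\|\wh Q)/K(P\|Q)$ and
$t=\Theta(P)/K(P\|Q)$. It is nondecreasing in $k\in[0,1]$ and in $t$.
This fact and Property \ref{local} give (\ref{bounds}).
\end{proof}

\subsection*{4.2. Particular Cases}

\begin{corollary}\label{corgauss}
For the Gaussian and the binary pair,
\[
\theta=\frac{\rho^2}{1-\rho^2},\qquad\bar\eta_J=2\rho^2-\rho^4 .
\]
For the Gaussian pair, $\eta_J^{(n)}=2\rho^2-\rho^4$ for every $n$.
\end{corollary}

\begin{proof}
In both cases $\kappa=\rho^2$ \cite{ahg,gro}. Borell's reverse
hypercontractive inequality \cite{bo1} gives, for every $n$ and with
$p=1-\rho^2$,
\begin{equation}\label{rhc}
\E\ln\wh F\geqslant\frac1p\ln\E F^p .
\end{equation}
By Jensen's inequality,
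$\ln\E F^p=\ln\int F^{p-1}dP\geqslant(p-1)K(P\|Q^n)$. Hence
(\ref{cross}) holds with the constant $(1-p)/p$, and
$\theta\leqslant\rho^2/(1-\rho^2)$. Now use Property \ref{local} and
(\ref{bounds}). The last assertion follows from the Gaussian part of
Theorem \ref{thlow}, since $G(\ell)\sim\ell$.
\end{proof}

Taking $\rho=e^{-t}$ gives (\ref{ou}). The constant there is
$1-(1-e^{-2t})^2=1-4t^2+O(t^3)$, so no bound with constant $e^{-ct}$,
$c>0$, holds for all $t$. For the binary pair, $\eta_J^{(1)}=\rho^2$ by
\cite{crs}, so the coefficient of $J$ does not tensorize.

\begin{corollary}
Let a continuous-time Markov chain on a finite set be reversible with
respect to $Q$, and let $P_t$ be its law at time $t$ when started from
$P$. Suppose that $K(P_t\|Q)\leqslant e^{-\lambda t}K(P\|Q)$ for all
$P$ and $t$, where $\lambda>0$. Then
\[
J(P_t\|Q)\leqslant\left(2e^{-\lambda t}-e^{-2\lambda t}\right)J(P\|Q).
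\]
For no $t>0$ can the constant be improved over this class of chains.
\end{corollary}

\begin{proof}
At time $t$ we have $\kappa\leqslant e^{-\lambda t}$. By Property
\ref{tens}, $n$ independent copies of the chain satisfy the hypothesis
with the same $\lambda$. The hypothesis is the modified logarithmic
Sobolev inequality. Mossel, Oleszkiewicz and Sen \cite{mos} proved that
it implies (\ref{rhc}) with $p=1-e^{-\lambda t}$. As above,
$\theta\leqslant(1-p)/p$, and (\ref{bounds}) gives the bound. Products
of the two-state chain with flip rate $\lambda/4$ show that it is
sharp, by Corollary \ref{corgauss}.
\end{proof}

\begin{corollary}
The arithmetic-geometric divergence satisfies
$\bar\eta_J\leqslant\bar\eta_T\leqslant\frac12(1+\bar\eta_J)$.
\end{corollary}

\begin{proof}
The first inequality follows from (\ref{low}) with
$G(\ell)\sim\ell/4$, and (\ref{formula}). The second is Lemma
\ref{transfer}, since
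$\psi_1''/\phi_1''=(x^2+1)/(4(x+1)^2)$ lies in $[\frac18,\frac14]$.
\end{proof}

\section{Contraction of Divergence Measures of Type $s$}

\begin{theorem}\label{ths}
\begin{itemize}
\item[(i)] We have $\bar\eta_{\mathcal V_s}=1$ for $0<s<1$, and
$\bar\eta_{\mathcal W_s}=1$ for $s<1$.
\item[(ii)] Let $s>1$. If $\theta>1$, then
$\bar\eta_{\mathcal V_s}=\bar\eta_{\mathcal W_s}=1$. If $\theta<1$,
both are at most a constant less than $1$ which depends only on $s$ and
$\theta$.
\item[(iii)] Let $s>1$ and consider the Gaussian pair. If
$\rho^2>\frac12$, both coefficients equal $1$ in every dimension. If
$\rho^2\leqslant\frac12$, both are at most a constant less than $1$
which depends only on $s$.
\end{itemize}
\end{theorem}

Put $\nu=s-1$. The upper bounds rest on the next lemma. Its hypothesis
says that the output density can be small on most of the space only if
the input density has a large $s$-th moment.

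\begin{lemma}\label{crit}
Let $s>1$ and $\rho^2\leqslant\frac12$. Suppose that there are
$\delta\in(0,1)$ and $c_0>0$ such that, for all $n$, all
$\varepsilon\in(0,1)$ and all $P=FQ^n$ with
$\mathcal V_s(P\|Q^n)<\infty$,
\begin{equation}\label{star}
\wh Q^n\{\wh F\leqslant\varepsilon\}\geqslant1-\delta
\quad\Longrightarrow\quad\E F^s\geqslant c_0\varepsilon^{-\nu}.
\end{equation}
Then $\bar\eta_{\mathcal V_s}$ is at most a constant less than $1$
which depends only on $s,\delta,c_0$.
\end{lemma}

\begin{proof}
The letter $C$ denotes constants depending only on $s,\delta,c_0$. Put
$A=\E F^s$ and $B=\E F^{-\nu}$, and let $\wh A,\wh B$ be the same
moments of $\wh F$. Then $s\nu\,\mathcal V_s(P\|Q^n)=(A-1)+(B-1)$. Put
\[
D=(A-\wh A)+(B-\wh B),
\]
where both terms are nonnegative. We must show that
$(A-1)+(B-1)\leqslant CD$.

For $\alpha\in\{s,-\nu\}$ and $x,y>0$ we have
\[
(x^{\alpha/2}-y^{\alpha/2})^2\leqslant
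C\left[x^\alpha-y^\alpha-\alpha y^{\alpha-1}(x-y)\right].
\]
Indeed, the quotient of the two sides is a continuous function of $x/y$
with finite limits at $0$, $1$ and $\infty$. Put $W=\wh F^{-\nu/2}$.
By (\ref{breg}) and (\ref{var}),
\[
\Var F^{s/2}+\Var W\leqslant CD .
\]
If $s\leqslant2$, then $(\E F^{s/2})^2\leqslant1$. If $s>2$, Jensen's
inequality under $P$ gives
\[
(\E F^{s/2})^2\leqslant A^{1-1/\nu}\leqslant A-(A-1)/\nu .
\]
In both cases $A-1\leqslant C\Var F^{s/2}\leqslant CD$. Since
$B-1\leqslant D+(\wh B-1)$, it remains to prove
\begin{equation}\label{goal}
\wh B-1\leqslant C\,(\Var W+A-1).
\end{equation}
Let $m=\E W$, so that $\wh B=\Var W+m^2$. Fix $m_0>2$ with
$c_0m_0^2\geqslant8$.

\textit{Case 1: $m\leqslant m_0$.} Let $g(x)=x^{-\nu}-1+\nu(x-1)$ and
$x_0=(2m_0)^{-2/\nu}$. For $x\geqslant x_0$ we have
$g(x)\leqslant C[x^s-1-s(x-1)]$, because both sides vanish only at $1$,
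to second order, and the right side grows faster. For $x<x_0$ we have
$g(x)\leqslant x^{-\nu}\leqslant4(x^{-\nu/2}-m)^2$. Hence
\[
\wh B-1=\E g(\wh F)\leqslant C(\wh A-1)+4\Var W,
\]
which gives (\ref{goal}).

\textit{Case 2: $\Var W>\delta m^2/4$.} Then
$\wh B\leqslant(1+4/\delta)\Var W$.

\textit{Case 3: $m>m_0$ and $\Var W\leqslant\delta m^2/4$.} By
Chebyshev's inequality, $W\geqslant m/2$ with probability at least
$1-\delta$. Apply (\ref{star}) with $\varepsilon=(m/2)^{-2/\nu}$. We
get $A\geqslant c_0m^2/4\geqslant2$, and so
$\wh B\leqslant2m^2\leqslant16(A-1)/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ths}]
Since $\mu$ is not a product, some $P$ with bounded density has
$\wh P\ne\wh Q$. If $G$ is bounded, the right side of (\ref{low}) is
then $1$. This proves (i).

Let $s>1$. If $\theta>1$, we can choose $a<\tau$ in (\ref{range}). Then
$G(na)/G(n\tau)\to0$, and the right side of (\ref{low}) is again $1$.
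For the Gaussian pair with $\rho^2>\frac12$, the same choice is
possible in dimension one.

For the upper bounds, note that
\[
\frac{\psi_s''(x)}{\phi_s''(x)}=
\frac{x^{-s-1}+1}{8(x^{-s-1}+x^{s-2})}\left(\frac{x+1}2\right)^{s-2}
\]
is positive and tends to $2^{-s-1}$ at $0$ and at $\infty$. By Lemma
\ref{transfer} it is enough to treat $\mathcal V_s$, for which we
verify the hypotheses of Lemma \ref{crit}.

Let $\theta<1$. Then $\rho^2<\frac12$ by Property \ref{local}. Put
$1-\delta=\max\{\theta,\frac12\}$. If the left side of (\ref{star})
holds, then (\ref{cross}) and Jensen's inequality give
\[
(1-\delta)\ln\frac1\varepsilon-1\leqslant K(\wh Q^n\|\wh P)
\leqslant(1-\delta)K(P\|Q^n)\leqslant\frac{1-\delta}{\nu}\ln\E F^s .
\]
So (\ref{star}) holds with $c_0=e^{-2\nu}$. This proves (ii).

Now consider the Gaussian pair with $\rho^2\leqslant\frac12$, and take
$\delta=\frac12$. If the left side of (\ref{star}) holds, choose
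$V\subset\{\wh F\leqslant\varepsilon\}$ with $\wh Q^n(V)=\frac12$. By
Borell's theorem \cite{bo2}, among sets $U,V$ of given Gaussian
measures, $\mu^n(U\times V)$ is least for half-spaces facing in
opposite directions. Hence, if $Q^n(U)=\Lambda(z)$ and
$z_+=\max\{z,0\}$,
\begin{align*}
\mu^n(U\times V)&\geqslant\int_z^\infty
\Lambda\left(\frac{\rho x}{\sqrt{1-\rho^2}}\right)dQ(x)
\geqslant\int_{z_+}^\infty\Lambda(x)\,dQ(x)\\
&=\tfrac12\Lambda(z_+)^2\geqslant\tfrac18\,Q^n(U)^2 .
\end{align*}
Put $u(x)=N^n_x(V)$ and $U=\{u\leqslant\varepsilon\}$. Then
$\mu^n(U\times V)\leqslant\varepsilon Q^n(U)$, so
$Q^n(U)\leqslant8\varepsilon$. Also
$\E[Fu]=\int_V\wh F\,d\wh Q^n\leqslant\varepsilon/2$. H\"older's
inequality now gives
\[
1=\E F\leqslant\E[F1_U]+\frac{\E[Fu]}{\varepsilon}\leqslant
(\E F^s)^{1/s}(8\varepsilon)^{\nu/s}+\frac12 .
\]
So (\ref{star}) holds with $c_0=2^{-s}8^{-\nu}$. This proves (iii).
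\end{proof}

\begin{remark}
By Property \ref{local}, for every pair with $\rho^2>\frac12$ we have
$\bar\eta_{\mathcal V_s}=\bar\eta_{\mathcal W_s}=1$ when $s>1$. For the
binary pair the threshold is exactly $\rho^2=\frac12$, by Corollary
\ref{corgauss}. We have decided the boundary case $\theta=1$ only for
the Gaussian pair, and we have not found the exact coefficients for
$s>1$ below the threshold.
\end{remark}

\section{Symmetric $f$-Divergences That Contract for All Positive
Pairs}

Call a pair \textit{positive} if its alphabets are finite and
$\mu(x,y)>0$ for all $x,y$.

\begin{theorem}\label{thclass}
Let $f$ be regular, with growth function $G$. The following are
equivalent.
\begin{itemize}
\item[(i)] $\bar\eta_f<1$ for every positive pair.
\item[(ii)] $\bar\eta_f<1$ for every binary pair with $0<\rho<1$.
\item[(iii)] For every $\lambda>1$,
\[
1<\liminf_{\ell\to\infty}\frac{G(\lambda\ell)}{G(\ell)}\leqslant
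\limsup_{\ell\to\infty}\frac{G(\lambda\ell)}{G(\ell)}<\infty .
\]
\end{itemize}
\end{theorem}

We need the following known facts. A positive pair has $\rho<1$
\cite{wit}. There are also $q\in(1,2)$ and $r>1$ such that, for all
$n$, all functions $g$ and all sets $U,V$,
\begin{equation}\label{hc}
\|\wh g\|_2\leqslant\|g\|_q,\qquad
\mu^n(U\times V)\geqslant\left(Q^n(U)\,\wh Q^n(V)\right)^r .
\end{equation}
The norms are taken under $\mu^n$. The first inequality is the
hypercontractivity theorem of \cite{ahg}. The second is the two-set
form of reverse hypercontractivity for positive kernels \cite{mos}.

\begin{proof}[Proof of Theorem \ref{thclass}]
Clearly (i) implies (ii).

\textit{(ii) implies (iii).} Suppose that
$G(\lambda\ell_j)/G(\ell_j)\to1$ for some $\lambda>1$ and
$\ell_j\to\infty$. Take a binary pair with $\rho^2>1/\lambda$. By
Property \ref{local} we can arrange $a<\lambda\hat a$ in (\ref{range}).
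For $n=\lceil\ell_j/\hat a\rceil$ and large $j$ we have
$\ell_j\leqslant n\hat a\leqslant na\leqslant\lambda\ell_j$. So
(\ref{low}) gives $\bar\eta_f=1$.

Suppose next that the upper limit in (iii) is infinite for one
$\lambda>1$. Since $G$ is increasing, iteration shows that it is
infinite for all $\lambda>1$. Take a binary pair with
$\rho^2>\frac12$, arrange $a<\tau$ in (\ref{range}), and fix
$1<\lambda<\tau/a$. Choose $\ell_j\to\infty$ with
$G(\lambda\ell_j)/G(\ell_j)\to\infty$. Along
$n=\lfloor\ell_j/a\rfloor$ we get $G(n\tau)/G(na)\to\infty$, and
(\ref{low}) again gives $\bar\eta_f=1$.

\textit{(iii) implies (i).} Constants $c,C>0$ may depend on $f$ and on
the pair, but not on $n$ or $P$. From (iii), $G(\ell)\to\infty$, and
for some $k$,
\begin{equation}\label{poly}
G(\lambda\ell)\leqslant C\lambda^kG(\ell)\qquad
(\lambda,\ell\geqslant1).
\end{equation}
Let $E^+$ and $E^-$ be the two terms of (\ref{split}) for $(P,Q^n)$,
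and let $\wh E^\pm$ be those for $(\wh P,\wh Q^n)$. They are the
divergences generated by the convex functions $f1_{[1,\infty)}$ and
$f1_{(0,1]}$. So both terms of
\[
D=(E^+-\wh E^+)+(E^--\wh E^-)
\]
are nonnegative. We must show that $E^++E^-\leqslant CD$.

Write $\Delta=\Delta(P\|Q^n)\leqslant2$. For each fixed $R>1$,
\begin{equation}\label{tri}
P\{F\geqslant R\}+Q^n\{F\leqslant1/R\}
+\E\left[f(F)1_{\{1/R\leqslant F\leqslant R\}}\right]
\leqslant C_R\,\Delta,
\end{equation}
by pointwise comparison with $(F-1)^2/(F+1)$. By data processing, the
same bound holds for the output.

\textit{Step 1: $E^+\leqslant C(D+\Delta)$.} Fix
$\omega\in(2-2/q,1)$. For $\ell\geqslant1$ let
$V=\{\ln\wh F>\omega\ell\}$ and $g=F1_{\{2<F\leqslant e^\ell\}}$. By
(\ref{tri}),
\[
\wh Q^n(V)\leqslant C\Delta e^{-\omega\ell},\qquad
\|g\|_q^q\leqslant C\Delta e^{(q-1)\ell}.
\]
Since $F\leqslant2+g+F1_{\{\ln F>\ell\}}$, the Cauchy-Schwarz
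inequality and (\ref{hc}) give
\begin{align*}
\wh P(V)&\leqslant2\wh Q^n(V)+\wh Q^n(V)^{1/2}\|g\|_q+P\{\ln F>\ell\}\\
&\leqslant P\{\ln F>\ell\}+C\Delta e^{-c\ell}.
\end{align*}
Here we used $\frac12+\frac1q>1$ and $\frac\omega2>1-\frac1q$.
Integrate against $dG(\omega\ell)$, using (\ref{tri}) for $\ell<1$ and
(\ref{poly}) for the error term. This gives
\[
\wh E^+\leqslant\int_{F>1}G(\omega\ln F)\,dP+C\Delta .
\]
By (iii), $G(\omega\ell)\leqslant(1-c)G(\ell)$ for large $\ell$.
Applying (\ref{tri}) to the remaining values, we get
$\wh E^+\leqslant(1-c)E^++C\Delta$, as required.

\textit{Step 2: $\wh E^-\leqslant C(E^++\Delta)$.} Let
$U=\{F\geqslant\frac12\}$ and $V_\ell=\{\wh F<e^{-\ell}\}$, so that
$\wh E^-=\int_0^\infty\wh Q^n(V_\ell)\,dG(\ell)$. Let $m$ be the least
number in $[1,\infty)$ with $P\{\ln F\leqslant m\}\geqslant\frac34$.
Since $P(U)\geqslant\frac12$, we have $Q^n(U)\geqslant\frac14e^{-m}$.
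By (\ref{hc}),
\[
e^{-\ell}\,\wh Q^n(V_\ell)\geqslant\wh P(V_\ell)\geqslant
\tfrac12\mu^n(U\times V_\ell)\geqslant
\tfrac12\left(Q^n(U)\,\wh Q^n(V_\ell)\right)^r,
\]
and therefore
\begin{equation}\label{tail}
\wh Q^n(V_\ell)\leqslant Ce^{-(\ell-rm)/(r-1)} .
\end{equation}
Together with (\ref{poly}), this gives $\wh E^-\leqslant CG(m)$. If
$m>1$, then $P\{\ln F\geqslant m\}\geqslant\frac14$, so
$G(m)\leqslant4E^+$, and the step is complete.

Let $m=1$, and put $g=1_{U^c}$. Since
$\wh F\geqslant\frac12(1-\wh g)$, we have $\wh g>\frac12$ on $V_\ell$
for $\ell\geqslant2$. By (\ref{hc}) and (\ref{tri}),
\[
\wh Q^n(V_\ell)\leqslant4\|g\|_q^2\leqslant C\Delta^{2/q}.
\]
Take the geometric mean of this bound and (\ref{tail}), with weights
$q/2$ and $1-q/2$. We obtain
$\wh Q^n(V_\ell)\leqslant C\Delta e^{-c\ell}$ for $\ell\geqslant2$.
Using (\ref{tri}) for $\ell<2$, we conclude that
$\wh E^-\leqslant C\Delta$.

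Since $E^-\leqslant D+\wh E^-$, Steps 1 and 2 give a constant $C_0$
with
\begin{equation}\label{almost}
E^++E^-\leqslant C_0(D+\Delta).
\end{equation}

\textit{Step 3: removal of $\Delta$.} For $R>1$, let $u(x)$ be the
point of $[1/R,R]$ nearest to $x$. As $f''$ has a positive minimum on
this interval,
\[
f(x)-f(y)-f'(y)(x-y)\geqslant c_R\,(u(x)-u(y))^2 .
\]
By (\ref{breg}) and (\ref{var}), $\Var u(F)\leqslant C_RD$. Put
$t=P\{F>R\}+Q^n\{F<1/R\}$. Then $t\leqslant2$,
$t\leqslant(E^++E^-)/G(\ln R)$ and $|\E u(F)-1|\leqslant t$. Hence
\[
\Delta\leqslant\E(u(F)-1)^2+t\leqslant\Var u(F)+t^2+t
\leqslant C_RD+\frac{3(E^++E^-)}{G(\ln R)} .
\]
Choose $R$ with $G(\ln R)\geqslant6C_0$ and substitute in
(\ref{almost}). This gives $E^++E^-\leqslant CD$.
\end{proof}

\begin{corollary}
Among the measures $\mathcal V_s$ and $\mathcal W_s$, $s\in\mathbb R$,
only $J$ and $T$ contract uniformly in $n$ for every positive pair. For
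finite alphabets on which $Q$ and $\wh Q$ have full support, each of
$\bar\eta_J<1$ and $\bar\eta_T<1$ holds if and only if the pair is
positive.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thclass} to the growth functions listed in Section
3. If $\mu(x,y)=0$ and $P$ is the point mass at $x$, then
$\Theta(P)=K(\wh Q\|N_x)=\infty$. In that case
$\bar\eta_T\geqslant\bar\eta_J=1$ by (\ref{formula}).
\end{proof}

\end{document}
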